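\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{Var}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\tod}{\overset{D}{\rightarrow}}

\begin{document}
\title[Smallest and largest insurance claims]{Necessary and sufficient conditions for joint limit laws of smallest and largest insurance claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider i.i.d.\ positive claims, counted by an independent process that tends to infinity and has asymptotically negligible relative jumps, and remove a fixed number of the largest claims. We prove that the largest remaining claim and the sum of the smaller ones have, under some scaling, a joint limit with positive coordinates and non-degenerate first coordinate if and only if the claim tail is regularly varying with negative index and the rescaled number of claims has a positive limit in distribution. Thus both standing assumptions of Albrecher, Robert and Teugels are necessary. We prove a version for centered claims as well. For near mixed Poisson counts with any positive mixing variable, we also obtain a sharp lower bound for the asymptotic mean square deviation of the ratio of the two quantities from an explicit constant. Equality characterizes regular variation with a given index $-\alpha$, where $0<\alpha<1$, or $1<\alpha<2$ for centered claims.
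\end{abstract}
\maketitle

\section{Introduction}

How much of the aggregate loss of a heavy-tailed portfolio is due to its few largest claims is an old question of risk theory, and the answer matters for every reinsurance treaty that cedes these claims. For a deterministic number of claims, limit laws go back to Darling \cite{Da52}, Arov and Bobrov \cite{AB60}, Chow and Teugels \cite{CT79}, LePage et al.\ \cite{LWZ81} and Teugels \cite{Te81}; see Ladoucette and Teugels \cite{LT07} for a survey. Albrecher, Robert and Teugels \cite{ART14} dealt with a random number of claims. They found the joint limit law of the sum of the $s$ largest claims, the next largest claim and the sum of the others under two assumptions: the claim tail is regularly varying, and the counting process is near mixed Poisson.

For a deterministic number of claims there are also converse results. Breiman \cite{Br65} derived regular variation from a non-degenerate limit law for the ratio of the sum to the maximum. Bingham and Teugels \cite{BT81} derived it from the limit of the mean of this ratio, also for centered sums. Kesten \cite{Ke93} showed that lightly trimmed and untrimmed sums converge together, and Kevei and Mason \cite{KM14} proved the analogue of Breiman's theorem for trimmed subordinators. In all these results the sample size is deterministic or Poissonian. If its distribution is unknown, then irregularities of the tail may be offset by those of the counts. The inverse transfer theorems for random indices (see Korolev \cite{Ko94} and Korolev and Zeifman \cite{KZ14}) do not resolve this difficulty, since they take the limit behavior for non-random indices as given.

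In this paper the limit theorems of \cite{ART14} for fixed $s$ are strengthened to equivalences. No regularity of the claim distribution or of the norming functions is assumed, and the counting process is subject only to the mild condition \eqref{N} below. To our knowledge, it has not been shown before that the joint convergence forces both regular variation and the convergence of the rescaled counts.

Let $X_1,X_2,\ldots$ be independent positive claims with a common non-degenerate distribution function $F$ and mean $\mu\le\infty$. Put $\Fb=1-F$ and $U(y)=F^{\leftarrow}(1-1/y)$. We write $\Fb\in\RV_{-\alpha}$ if $\Fb$ is regularly varying at infinity with index $-\alpha$. For $\alpha>0$ this is equivalent to $U\in\RV_\gamma$, where $\gamma=1/\alpha$. Our reference for regular variation, including Karamata's theorem, is Bingham et al.\ \cite[Chapter 1]{BGT87}.

The number $N(t)$ of claims up to time $t$ is a non-decreasing, right-continuous, integer-valued process, independent of the claims, with generating function $Q_t(z)=E\{z^{N(t)}\}$. We assume throughout that, as $t\to\infty$,
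\begin{equation}\label{N}
N(t)\to\infty\quad\text{and}\quad N(t-)/N(t)\to1\qquad\text{in probability.}
\end{equation}
The second condition follows from the first if claims arrive one at a time, or if $N$ has no fixed jump times. We call $N$ \emph{near mixed Poisson} (NMP) if $N(t)/t\tod\Theta$ with $0<\Theta<\infty$ a.s. Such a process satisfies \eqref{N}, because $N(t-1)\le N(t-)\le N(t)$ and the two outer terms, divided by $t$, have the same limit law. As in \cite{ART14} we put $q_r(w)=E\{\Theta^re^{-w\Theta}\}$.

Let $X_1^*\le\ldots\le X_{N(t)}^*$ be the ordered claims up to time $t$, with $X_j^*=0$ for $j\le0$. Fix an integer $s\ge0$ and a centering constant $c$, which is either $0$ or $\mu$. The choice $c=\mu$ always presupposes $\mu<\infty$. Define
\[
\Lambda_s(t)=\sum_{j=N(t)-s+1}^{N(t)}X_j^*,\qquad
\Sigma_s(t)=\sum_{j=1}^{N(t)-s-1}(X_j^*-c),\qquad
\rho_s(t)=\frac{\Sigma_s(t)}{\max(X^*_{N(t)-s},c)},
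\]
where $\rho_s(t)=0$ if $N(t)\le s+1$. For $c=\mu$, the maximum in the denominator only keeps very small claims from spoiling the moments. Finally, $\Gamma_1<\Gamma_2<\ldots$ are the points of a unit rate Poisson process, independent of $N$ and $\Theta$.

Section \ref{sec2} collects formulas for fixed $t$ and some first consequences. Section \ref{sec3} contains the main result, a necessary and sufficient condition for joint convergence. In Section \ref{sec4} we show, for NMP counts and the relevant ranges of $\alpha$, that regular variation is already characterized by a single quadratic moment of the ratio $\rho_s(t)$. These results are proved in Section \ref{sec5}, and Section \ref{sec6} gives a summary.

\section{Preliminaries}\label{sec2}

Put $g(u)=U(1/u)$ for $0<u<1$, so that $g(u)>y$ if and only if $u<\Fb(y)$. We may take $X_j=g(V_j)$ with independent uniform variables $V_j$, whose order statistics we denote by $V_{1:n}\le\ldots\le V_{n:n}$. Given $N(t)=n$ and $V_{s+1:n}=u$, we have $X^*_{n-s}=g(u)$, and $\Sigma_s(t)$ is distributed as a sum of $n-s-1$ independent copies of $g(V)-c$ with $V$ uniform on $(u,1)$. This sum is conditionally independent of $V_{1:n},\ldots,V_{s:n}$.

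Our first estimate shows that, on the event of a large $X^*_{N(t)-s}$, the influence of $\Fb$ separates from that of $N(t)$.

\begin{proposition}\label{P1}
Let $w$ be purely imaginary, or let $w>0$ and $c=0$. Suppose that $\phi=E\{e^{-w(X_1-c)}\}$ satisfies $|\phi|\le1-\delta/k$ for some $0<\delta\le1\le k$. If $y>0$ and $\nu=k\Fb(y)\le\delta/2$, then
\[
\left|E\left\{e^{-w\Sigma_s(t)}1_{\{X^*_{N(t)-s}>y\}}\right\}-\frac{Q_t^{(s+1)}(\phi)}{(s+1)!\,k^{s+1}}\,\nu^{s+1}\right|\le(s+1)\left(\frac{2\nu}{\delta}\right)^{s+2}.
\]
\end{proposition}

\noindent\textbf{Proof:} Conditioning on $N(t)$ and $V_{s+1:N(t)}$, as in \cite[Proposition 2.1]{ART14}, shows that the expectation equals
\[
\frac1{s!}\int_0^{\Fb(y)}u^s\,Q_t^{(s+1)}\left(\int_u^1e^{-w(g(v)-c)}dv\right)du .
\]
The inner integral is within distance $u\le\delta/(2k)$ of $\phi$. Since $|Q_t|\le1$ on the unit disc, Cauchy's estimate gives $|Q_t^{(s+2)}(z)|\le(s+2)!\,(2k/\delta)^{s+2}$ for $|z|\le1-\delta/(2k)$. Replace the inner integral by $\phi$ and integrate the resulting error. \hfill$\Box$\medskip

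To study the ratio, let $\bar g=\max(g,c)$ and
\[
G_j(u)=\int_u^1(g(v)-c)^jdv,\qquad m_j(u)=\frac{G_j(u)}{u\,\bar g(u)^j},\qquad j=1,2,
\]
with $m_j=0$ on $[1,\infty)$. For $u\le v<1$ we have $|g(v)-c|\le\bar g(u)$. Hence $|m_j(u)|\le(1-u)/u$, and for $u<u'<1$,
\[
u|m_j(u)|\le\frac{|G_j(u')|}{\bar g(u)^j}+u'-u\le u'|m_j(u')|+u'-u .
\]
In other words,
\begin{equation}\label{mono}
u\mapsto u\,(1+|m_j(u)|)\quad\text{is non-decreasing on }(0,1).
\end{equation}
A similar monotonicity is used in \cite{KM14}. Tightness will always refer to $t\to\infty$.

\begin{proposition}\label{P2}
Let $N$ be NMP and suppose that $\rho_s(t)$ is tight. Then $m_1$ and $m_2$ are bounded, $\sup_tE|\rho_s(t)|^p<\infty$ for every $p>0$, and
\begin{align}
E\{\rho_s(t)\}&=(s+1)E\,m_1\Big(\frac{\Gamma_{s+2}}{t\Theta}\Big)+o(1),\label{mom1}\\
E\{\rho_s(t)^2\}&=(s+1)E\,m_2\Big(\frac{\Gamma_{s+2}}{t\Theta}\Big)+(s+1)(s+2)E\,m_1^2\Big(\frac{\Gamma_{s+3}}{t\Theta}\Big)+o(1).\label{mom2}
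\end{align}
Conversely, if $m_1$ and $m_2$ are bounded, then $\rho_s(t)$ is tight.
\end{proposition}

\noindent\textbf{Proof:} On $\{N(t)\ge j\}$, the variable $tV_{j:N(t)}$ has the density
\[
\frac{r^{j-1}}{(j-1)!}\,t^{-j}Q_t^{(j)}(1-r/t)\to\frac{r^{j-1}}{(j-1)!}\,q_j(r),\qquad r>0 .
\]
By Scheff\'e's lemma, its law converges in total variation to that of $\Gamma_j/\Theta$.

Given $N(t)=n\geq s+1$ and $V_{s+1:n}=u$, the ratio is a sum of $l=n-s-1$ i.i.d.\ variables with values in $[-1,1]$. Its conditional mean is $lu\,m_1(u)/(1-u)$, and its conditional second moment is
\begin{equation}\label{sig}
\sigma^2=\frac{lu}{1-u}\,m_2(u)+\frac{l(l-1)u^2}{(1-u)^2}\,m_1^2(u).
\end{equation}
By Rosenthal's inequality, the conditional absolute moment of order $p\ge2$ is at most $C_p(1+\sigma)^p$. The Paley--Zygmund inequality then shows that, if $\sigma\ge1$, the conditional probability of $|\rho_s(t)|\ge\sigma/2$ is at least an absolute positive constant.

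Suppose that $|m_1(u_i)|+m_2(u_i)\to\infty$. Then $u_i\to0$, and by \eqref{mono} the divergence is uniform on $[u_i,2u_i]$. For $t=1/u_i$ and a small fixed $\varepsilon>0$, the event $\{1\le tV_{s+1:N(t)}\le2,\ N(t)\ge\varepsilon t\}$ has probability bounded away from zero. On this event $\sigma\to\infty$ uniformly, which contradicts tightness.

If $m_1,m_2$ are bounded, then $|m_j(u)|/(1-u)$ is bounded too, so that $\sigma\le C(1+nu)$. Every moment of $nV_{s+1:n}$ is bounded in $n$, and hence every moment of $\rho_s(t)$ is bounded in $t$. Finally, integrate the two conditional moments against the beta density of $V_{s+1:n}$. For $n\ge s+3$ this gives
\[
(s+1)E\,m_1(V_{s+2:n})\quad\text{and}\quad(s+1)E\,m_2(V_{s+2:n})+(s+1)(s+2)E\,m_1^2(V_{s+3:n}).
\]
The convergence in total variation now yields \eqref{mom1} and \eqref{mom2}. \hfill$\Box$

\section{Asymptotics for the joint distribution when $s$ is fixed}\label{sec3}

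We first describe the limits. By the \emph{stable case} we mean that either $c=0$ and $0<\alpha<1$, or $c=\mu$ and $1<\alpha<2$. In this case put
\[
M=\frac{\alpha}{1-\alpha},\qquad
\Phi(w)=-iwM+\int_1^\infty\left(1-e^{iwv^{-\gamma}}+iwv^{-\gamma}\right)dv,\qquad w\in\mathbb R,
\]
and let $\rho_{s,\alpha}$ have the conditional characteristic function $\exp(-\Gamma_{s+1}\Phi(w))$ given $\Theta$ and $(\Gamma_j)$. Its unconditional characteristic function is $(1+\Phi(w))^{-s-1}$. Let $Z$ be standard normal and independent of everything else. Define a norming function $B$ and a variable $\Sigma_s$ as follows:
\[
\begin{array}{l|l|l}
 & B(x) & \Sigma_s\\ \hline
\text{stable case} & U(x) & (\Theta/\Gamma_{s+1})^{\gamma}\rho_{s,\alpha}\\
c=0,\ \alpha\ge1 & xG_1(1/x) & \Theta\\
c=\mu,\ \alpha\ge2 & (xG_2(1/x))^{1/2} & \Theta^{1/2}Z
\end{array}
\]

\begin{proposition}\label{main}
Let $N$ satisfy \eqref{N}, and fix $s\ge0$ and $c\in\{0,\mu\}$. The following are equivalent.
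\begin{enumerate}
\item[(i)] There are positive functions $a$ and $b$ such that
\[
\left(X^*_{N(t)-s}/a(t),\ \Sigma_s(t)/b(t)\right)\tod(\Xi,\Sigma),
\]
where $\Xi$ is positive and non-degenerate, $P(\Sigma=0)=0$ and $P(\Sigma>0)>0$.
\item[(ii)] $\Fb\in\RV_{-\alpha}$ for some $\alpha>0$, with $\alpha>1$ if $c=\mu$, and there is a positive function $k$ such that $N(t)/k(t)\tod\Theta$ with $0<\Theta<\infty$ a.s.
\end{enumerate}
If \textup{(i)} holds, one can take $k(t)=1/\Fb(a(t))$. If \textup{(ii)} holds, then
\begin{equation}\label{triple}
\left(\frac{\Lambda_s(t)}{U(k(t))},\frac{X^*_{N(t)-s}}{U(k(t))},\frac{\Sigma_s(t)}{B(k(t))}\right)\tod
\left(\sum_{j=1}^s\Big(\frac{\Theta}{\Gamma_j}\Big)^{\gamma},\Big(\frac{\Theta}{\Gamma_{s+1}}\Big)^{\gamma},\Sigma_s\right).
\end{equation}
\end{proposition}

For $c=0$ the conditions on $\Sigma$ just say that $\Sigma>0$ a.s. For $k(t)=t$, relation \eqref{triple} contains the weak convergence statements of Propositions 3.1, 4.1, 5.1 and 5.2 in \cite{ART14}. It also covers two boundary cases left out there, namely $\alpha=1$ with infinite mean, and $\alpha=2$ with centering. This direct half follows classical lines. The new part is the implication (i)$\Rightarrow$(ii). Since $\Fb(U(t))\sim1/t$ for regularly varying tails, it has the following consequence.

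\begin{corollary}
Under \eqref{N}, statement \textup{(i)} holds with $a(t)=U(t)$ if and only if $N$ is NMP and $\Fb\in\RV_{-\alpha}$ for some $\alpha>0$, with $\alpha>1$ if $c=\mu$.
\end{corollary}

\begin{remark}\rm
Neither coordinate in (i) is sufficient by itself. Take standard exponential claims and $c=0$. If $N(t)=\lfloor e^{tY}\rfloor$ for a positive random variable $Y$, then $X^*_{N(t)-s}/t\to Y$ in probability. So the first coordinate can have any positive limit law without regular variation. If $N(t)=\lfloor t\rfloor$, then $(X^*_{N(t)-s}/\log t,\Sigma_s(t)/t)\to(1,1)$ in probability. So the second coordinate does not suffice either, and the non-degeneracy of $\Xi$ cannot be dropped.
\end{remark}

\section{Asymptotics for the ratio in the stable case}\label{sec4}

The ratio $\rho_s(t)$ needs no norming. Differentiating $(1+\Phi)^{-s-1}$ gives
\begin{equation}\label{mv}
E\{\rho_{s,\alpha}\}=\frac{(s+1)\alpha}{1-\alpha},\qquad
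\var\{\rho_{s,\alpha}\}=v_{s,\alpha}:=\frac{(s+1)\alpha}{(2-\alpha)(1-\alpha)^2}.
\end{equation}
For $c=0$, the variable $1+\rho_{s,\alpha}$ is the variable $R_{(s)}$ of \cite{ART14}. All its moments are computed there and seen to be free of $\Theta$, but their convergence is only asserted under additional integrability conditions. We show that no such condition is needed and, more importantly, that the values \eqref{mv} are extremal. Put
\[
\theta_{s,\alpha}=\frac{(s+2)\alpha}{1-\alpha}+\Big(\frac{1-\alpha}{2-\alpha}\Big)^2,\qquad
d_{s,\alpha}=E\{(\rho_{s,\alpha}-\theta_{s,\alpha})^2\}.
\]

\begin{proposition}\label{ratio}
Let $N$ be NMP and $s\ge0$. Let either $c=0$ and $0<\alpha<1$, or $c=\mu$ and $1<\alpha<2$. For every non-degenerate claim distribution (with finite mean if $c=\mu$),
\begin{equation}\label{ineq}
\limsup_{t\to\infty}E\{(\rho_s(t)-\theta_{s,\alpha})^2\}\ge d_{s,\alpha}.
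\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Fb\in\RV_{-\alpha}$;
\item[(b)] $\rho_s(t)\tod\rho_{s,\alpha}$;
\item[(c)] $E\{\rho_s(t)^p\}\to E\{\rho_{s,\alpha}^p\}$ for all integers $p\ge1$;
\item[(d)] the mean and the variance of $\rho_s(t)$ converge to the values \eqref{mv};
\item[(e)] equality holds in \eqref{ineq}.
\end{enumerate}
\end{proposition}

Splitting the mean square deviation into variance and squared bias, we see that regular variation minimizes the variance for a given mean.

\begin{corollary}\label{corvar}
In the setting of Proposition \ref{ratio}, let $E\{\rho_s(t)\}\to(s+1)\alpha/(1-\alpha)$. Then $\limsup_{t\to\infty}\var\{\rho_s(t)\}\ge v_{s,\alpha}$, with equality if and only if $\Fb\in\RV_{-\alpha}$.
\end{corollary}

Nothing is assumed about the law of $\Theta$ here. This would be impossible with the first moment alone: the criterion of Bingham and Teugels \cite{BT81} extends to random counts only under a condition of Wiener type. Conditions of this kind are familiar from other inverse problems for regular variation, see Jacobsen et al.\ \cite{JMRS09}.

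\begin{proposition}\label{wiener}
Let $N$ be NMP, $s\ge0$, $c=0$ and $0<\alpha<1$. The implication
\[
E\{\rho_s(t)\}\to(s+1)\alpha/(1-\alpha)\quad\Longrightarrow\quad\Fb\in\RV_{-\alpha}
\]
is valid for every $F$ if and only if $E\{\Theta^{i\tau}\}\ne0$ for all real $\tau$.
\end{proposition}

The condition already fails for a mixed Poisson process with two equally likely intensities $1$ and $2$, as one sees by taking $\tau=\pi/\log2$.

\section{Proofs}\label{sec5}

Throughout, $C$ denotes a finite positive constant that may change from line to line.\medskip

\noindent\textbf{Proof of Proposition \ref{main}, (ii)$\Rightarrow$(i) and \eqref{triple}:}
Suppose first that the number of claims is a deterministic $n\to\infty$. The vector $(nV_{j:n})_{j\le s+1}$ converges in total variation to $(\Gamma_j)_{j\le s+1}$, and $g(r/n)/U(n)\to r^{-\gamma}$. It is therefore enough to find the conditional limit of the sum of the small claims given $V_{s+1:n}=u=r/n$, for fixed $r>0$.

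In the stable case, Karamata's theorem gives
\begin{equation}\label{kar}
m_1(u)\to M,\qquad m_2(u)\to\frac{\alpha}{2-\alpha}\qquad(u\downarrow0).
\end{equation}
For $c=\mu$ we use here that $G_1(u)=-\int_0^u(g-\mu)$. With $Z_u(v)=(g(uv)-c)/\bar g(u)$ we have
\[
\int_1^{1/u}\big(1-e^{iwZ_u(v)}\big)dv=-iw\,m_1(u)+\int_1^{1/u}\big(1-e^{iwZ_u(v)}+iwZ_u(v)\big)dv\to\Phi(w).
\]
Indeed, $|Z_u|\le1$ and $Z_u(v)\to v^{-\gamma}$. The part of the last integral beyond $v=L$ is at most $w^2Lm_2(Lu)\bar g(Lu)^2/\bar g(u)^2$ in modulus, and this converges to a constant multiple of $L^{1-2\gamma}$, where $2\gamma>1$. The conditional characteristic function of the ratio is thus
\begin{equation}\label{cf}
\Big(1-\frac{u}{1-u}\,(\Phi(w)+o(1))\Big)^{n-s-1}\to e^{-r\Phi(w)}.
\end{equation}

If $c=0$ and $\alpha\ge1$, then $G_1$ is slowly varying at $0$ and $U(n)=o(B(n))$. The conditional mean of the sum is asymptotic to $B(n)$. The conditional variance is at most $g(u)$ times the mean, hence $o(B(n)^2)$. So the sum divided by $B(n)$ tends to $1$ in probability.

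If $c=\mu$ and $\alpha\ge2$, then $G_2$ is slowly varying at $0$, and again $U(n)=o(B(n))$. The conditional mean of the sum and each of its terms are $O(U(n))$, while the conditional variance is asymptotic to $B(n)^2$. By Lindeberg's theorem the conditional limit is standard normal.

This proves \eqref{triple} for deterministic counts, with $\Theta=1$. In general, $N(t)\to\infty$ independently of the claims. Hence the triple normed by $U(N(t))$ and $B(N(t))$ converges jointly with $N(t)/k(t)$, and the two limits are independent. The function $B$ is regularly varying with index $\gamma$, $1$ and $1/2$ in the three cases, so the uniform convergence theorem gives \eqref{triple}. The limit has the properties required in (i). In the stable case this is because $\rho_{s,\alpha}$ is, given $\Gamma_{s+1}$, infinitely divisible with an infinite L\'evy measure on $(0,1]$, and thus atomless and unbounded above. \hfill$\Box$\medskip

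\noindent\textbf{Proof of Proposition \ref{main}, (i)$\Rightarrow$(ii):}
Write $\Xi(t)=X^*_{N(t)-s}$. The support of $F$ is unbounded, for otherwise $\Xi(t)$ would converge to a positive constant and $\Xi$ would be degenerate. Hence $\Xi(t)\to\infty$ in probability and $a(t)\to\infty$. The total variation distance between the binomial law with parameters $n,p$ and the Poisson law with mean $np$ is at most $p$. Therefore
\begin{equation}\label{poi}
P\big(\Gamma_{s+1}<N(t)\Fb(a(t)y)\big)\to P(\Xi>y)
\end{equation}
at every continuity point $y>0$ of the law of $\Xi$.\smallskip

\emph{Step 1: the norming function has no gaps.} For large $t$, define $\tilde a(t)$ by
\[
E\Big\{\frac{\Xi(t)}{\Xi(t)+\tilde a(t)}\Big\}=E\Big\{\frac{\Xi}{\Xi+1}\Big\}.
\]
As $E\{\Xi/(\Xi+\lambda)\}$ is strictly decreasing in $\lambda$, we have $\tilde a(t)\sim a(t)$. The process $\Xi(t)$ is non-decreasing and right-continuous. Hence so is $\tilde a$, and $\tilde a(t-)$ solves the same equation with $\Xi(t-)$ in place of $\Xi(t)$. These two variables can differ only if one of the claims corresponding to the $s+1$ smallest $V_j$, $j\le N(t)$, arrives exactly at time $t$. Given $N$, this has probability at most $(s+1)(1-N(t-)/N(t))$. By \eqref{N} we get $\Xi(t-)/a(t)\tod\Xi$, and so $\tilde a(t-)\sim a(t)$ as well.

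Let $t(x)=\inf\{t:\tilde a(t)\ge x\}$. Then $t(x)\to\infty$ and $\tilde a(t(x)-)\le x\le\tilde a(t(x))$, whence $a(t(x))\sim x$. In Steps 2--4 we put $t=t(x)$ and let the real variable $x$ tend to infinity. Both (i) and \eqref{poi} then hold with $a(t)$ replaced by $x$.\smallskip

\emph{Step 2: the order of magnitude of $N(t)$.} Abbreviate $b=b(t)$, $N=N(t)$ and $T=\Sigma_s(t)/b$. Let $Y_j=(X_j-c)/b$, $Y=Y_1$ and $S_n=Y_1+\ldots+Y_n$, and define
\[
k=1/|1-E\{e^{-Y}\}|.
\]
We claim that $N/k$ is tight in $(0,\infty)$. In particular, this gives $k\to\infty$.

Let $c=0$. Given $N=n\le\varepsilon k$, we have $0\le T\le S_n$ and $E\{e^{-S_n}\}\ge1-\varepsilon$. So $T$ is close to $0$ with high conditional probability if $\varepsilon$ is small. Since $P(\Sigma=0)=0$, it follows that
\begin{equation}\label{low}
\lim_{\varepsilon\downarrow0}\limsup_{x\to\infty}P(N\le\varepsilon k)=0 .
\end{equation}
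Given $N=n\ge Lk$, we use $T\ge\sum_{j\le n}(1-e^{-Y_j})-s-1$. This sum has mean $n/k$ and variance at most $n/k$. So $T\ge L/2-s-1$ with conditional probability at least $1-4/L$. As $T$ is tight, the claim follows.

Let $c=\mu$. The function $\psi(\lambda)=E\{e^{-\lambda(X_1-\mu)}\}-1$ increases continuously and strictly from $0$ to $\infty$. On $[-2,\infty)$ the function $e^{-y}-1+y$ lies between two positive multiples of $\min(y^2,|y|)$. Hence, with absolute constants,
\begin{equation}\label{psi}
\psi(\lambda)\asymp E\min\big(\lambda^2(X_1-\mu)^2,\lambda|X_1-\mu|\big),\qquad0<\lambda\le2/\mu .
\end{equation}
(The right-hand side is the truncated moment used by Klass \cite{Kl80} to measure the size of centered sums.) Define $\lambda_n$ by $(1+\psi(\lambda_n))^n=4$, so that $\lambda_n\to0$ and $\psi(\lambda_n)\le3/n$. By \eqref{psi}, $\psi(2\lambda_n)\le C/n$ for large $n$. The variable $\exp(-\lambda_n\sum_{j\le n}(X_j-\mu))$ therefore has mean $4$ and a bounded second moment. By the Paley--Zygmund inequality it is at least $2$ with probability at least some $p_0>0$. Since $\Sigma_s(t)\le\sum_{j\le N}(X_j-\mu)+(s+1)\mu$, we obtain
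\[
P\big(\Sigma_s(t)\le-1/(2\lambda_n)\,\big|\,N=n\big)\ge p_0\qquad\text{for all large }n .
\]
Thus $1/(b\lambda_N)$ is tight, and in particular $b\to\infty$. On the event $b\lambda_N\ge\varepsilon$, with $\varepsilon\le1$, relation \eqref{psi} gives $3/N\ge\psi(\varepsilon/b)\ge\varepsilon^2/(Ck)$. So $N/k$ is tight in $[0,\infty)$. Moreover, for large $x$ we have $Y\ge-\mu/b\ge-1$ and
\begin{equation}\label{Yb}
E\min(Y^2,|Y|)\le C/k .
\end{equation}
For $n\le\varepsilon k$ and $\eta\le1$, truncation at $1$ now yields $E|S_n|\le C\sqrt\varepsilon$ and $P(\max_{j\le n}|Y_j|>\eta)\le C\varepsilon/\eta^2$. As $|T|\le|S_N|+(s+1)\max_{j\le N}|Y_j|$, we again get \eqref{low}.\smallskip

\emph{Step 3: the choice of $w$.} Let $\phi_x(w)=E\{e^{-wY}\}$. We find a compact set $W$, which is $\{1\}$ if $c=0$ and an interval of the imaginary axis if $c=\mu$, and a number $\delta\in(0,1]$ such that for all large $x$
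\begin{equation}\label{W}
\sup_{w\in W}|\phi_x(w)|\le1-\frac\delta k,\qquad
D_x:=\sup_{w\in W}\frac{|Q_t^{(s+1)}(\phi_x(w))|}{(s+1)!\,k^{s+1}}\ge\delta .
\end{equation}
We use the following consequence of bounded convergence. If, along a sequence, $N/k\tod\Theta'$ and $k(1-\phi_x(w))\to\omega$ with $\operatorname{Re}\omega>0$, then
\begin{equation}\label{qlim}
k^{-s-1}Q_t^{(s+1)}(\phi_x(w))\to E\{(\Theta')^{s+1}e^{-\omega\Theta'}\}.
\end{equation}
For $c=0$ we have $\phi_x(1)=1-1/k$, and \eqref{W} follows from \eqref{qlim} and Step 2.

Let $c=\mu$. We first show that
\begin{equation}\label{L}
\liminf_{x\to\infty}kE\{Y^21_{\{Y\le L\}}\}>0\qquad\text{for some }L\ge1 .
\end{equation}
If not, there are $x_j\to\infty$ along which $kE\{Y^21_{\{Y\le j\}}\}\to0$. Put $S'=\sum_{i\le N}Y_i1_{\{Y_i\le j\}}$. Given $N$, its mean lies in $[-CN/k,0]$ by \eqref{Yb}, and its variance is $o(1)N/k$. Hence $S'$ is tight and its positive part tends to $0$ in probability. If more than $s+1$ of the $Y_i$ exceed $j$, then $T\ge S'+j$. This has vanishing probability, because $T$ and $S'$ are tight. Otherwise $T\le S'+(s+1)\mu/b$. It follows that $\Sigma\le0$ a.s., contrary to (i). This proves \eqref{L}.

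Let $\omega_x(\tau)=k(1-\phi_x(i\tau))$ and $\tau_1=1/L$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$, relation \eqref{L} gives a $\delta_0>0$ such that $\operatorname{Re}\omega_x(\tau)\ge\delta_0\tau^2$ on $[0,\tau_1]$ for large $x$. By \eqref{Yb} and $E\{Y\}=0$, we also have
\[
|\omega_x'(\tau)|=k\,|E\{Y(e^{-i\tau Y}-1)\}|\le C_0\qquad\text{on }[0,\tau_1].
\]
Choose $\tau_0\in(0,\tau_1)$ with $C_0\tau_0<\delta_0\tau_1^2$, and let $W=i[\tau_0,\tau_1]$. The first part of \eqref{W} follows from $|\phi_x|^2=1-2k^{-1}\operatorname{Re}\omega_x+O(k^{-2})$.

For the second part, take any sequence $x\to\infty$. By Step 2 and the Arzel\`a--Ascoli theorem, it has a subsequence along which $N/k\tod\Theta'>0$ and $\omega_x\to\omega$ uniformly on $[\tau_0,\tau_1]$. The function $\omega$ is continuous and has positive real part. It is not constant, since $|\omega(\tau_0)|\le C_0\tau_0<\delta_0\tau_1^2\le|\omega(\tau_1)|$. The right-hand side of \eqref{qlim} is analytic in the right half-plane and positive on the positive axis, so its zeros are isolated. It therefore cannot vanish on the whole range of $\omega$. Hence $\liminf D_x>0$, and \eqref{W} holds for a small enough $\delta$.\smallskip

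\emph{Step 4: regular variation.} Let $\nu_x(y)=k\Fb(xy)$ and $\bar\nu(y)=\limsup_{x\to\infty}\nu_x(y)$. By \eqref{poi} and Step 2, the inequality $\bar\nu(y)>\eta$ at a continuity point forces $P(\Xi>y)$ to exceed a positive number that depends only on $\eta$. Thus
\begin{equation}\label{nu0}
\bar\nu(y)\to0\qquad(y\to\infty).
\end{equation}
Since $\Xi$ is non-degenerate, there are continuity points $0<y_1<y_2$ with $0<P(\Xi>y_2)\le P(\Xi>y_1)<1$. Again by \eqref{poi} and Step 2, $\bar\nu(y_1)<\infty$ and $\liminf\nu_x(y_2)>0$. So $\Fb(xy_2)/\Fb(xy_1)$ is bounded away from zero for large $x$. By iteration, the same is true of $\Fb(\lambda x)/\Fb(x)$ for every $\lambda>1$. Hence $\liminf\nu_x(y)>0$ for every $y>0$.

At continuity points $y$, the convergence in (i) gives
\[
\pi_x(y):=\sup_{w\in W}\big|E\{e^{-wT}1_{\{\Xi(t)>xy\}}\}\big|\to\pi(y):=\sup_{w\in W}\big|E\{e^{-w\Sigma}1_{\{\Xi>y\}}\}\big| ,
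\]
because Fourier transforms of weakly convergent finite measures converge uniformly on compact sets. On the other hand, apply Proposition \ref{P1} with $w/b$ in place of $w$. By \eqref{W} and \eqref{nu0}, for each large $y$ and all sufficiently large $x$,
\[
\left|\frac{\pi_x(y)}{D_x\,\nu_x(y)^{s+1}}-1\right|\le C\nu_x(y),
\]
with $C$ independent of $x$ and $y$. In particular, $\pi(y)>0$ at large continuity points.

Fix $\lambda>1$ and take a large $y$ such that $y$ and $\lambda y$ are continuity points. The unknown factor $D_x$ cancels in the quotient $\pi_x(\lambda y)/\pi_x(y)$. With $\varepsilon=C\bar\nu(y)<1$, all limit points of $(\Fb(\lambda xy)/\Fb(xy))^{s+1}$ as $x\to\infty$ therefore lie between
\[
\frac{1-\varepsilon}{1+\varepsilon}\,\frac{\pi(\lambda y)}{\pi(y)}\qquad\text{and}\qquad\frac{1+\varepsilon}{1-\varepsilon}\,\frac{\pi(\lambda y)}{\pi(y)} .
\]
But $xy$ runs through all large real numbers, so the set of these limit points does not depend on $y$. Letting $y\to\infty$, we conclude that $\Fb(\lambda x)/\Fb(x)$ has a positive limit for each $\lambda>1$. Hence $\Fb\in\RV_{-\alpha}$ for some $\alpha\ge0$. The value $\alpha=0$ would give $\nu_x(y)\sim\nu_x(y_2)$ for all $y$, contradicting \eqref{nu0}.

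If $c=\mu$, then $\alpha\ge1$ because $\mu<\infty$. Suppose that $\alpha=1$. Karamata's theorem then gives
\[
E\{Y^21_{\{Y\le L\}}\}=O(\Fb(b)),\qquad
\Fb(b)=o\Big(\frac1b\int_{\mu+b}^\infty\Fb(y)\,dy\Big).
\]
The expression in the last bracket is at most $E\{Y1_{\{Y>1\}}\}\le C/k$, which contradicts \eqref{L}. So $\alpha>1$.\smallskip

\emph{Step 5: convergence of the counts.} We return to the original parameter $t$. Put $\Theta_t=\max(N(t),1)\Fb(a(t))$. By regular variation, \eqref{poi} implies that $\Theta_t/\Gamma_{s+1}\tod\Xi^\alpha$. The function $E\{\Gamma_{s+1}^{-i\tau}\}=\Gamma(s+1-i\tau)/s!$ has no real zeros, and so
\[
E\{\Theta_t^{i\tau}\}\to\frac{s!\,E\{\Xi^{i\alpha\tau}\}}{\Gamma(s+1-i\tau)},\qquad\tau\in\mathbb R .
\]
The limit is continuous in $\tau$. By L\'evy's continuity theorem, $\log\Theta_t$ converges in distribution to a finite random variable. This is (ii) with $k(t)=1/\Fb(a(t))$. \hfill$\Box$\medskip

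\noindent\textbf{Proof of Proposition \ref{ratio}:}
The implication (a)$\Rightarrow$(b) follows from \eqref{cf}, and (b)$\Rightarrow$(c) from the moment bounds in Proposition \ref{P2}. Clearly (c)$\Rightarrow$(d)$\Rightarrow$(e). We will show that
\begin{equation}\label{hyp}
\limsup_{t\to\infty}E\{(\rho_s(t)-\theta_{s,\alpha})^2\}\le d_{s,\alpha}
\end{equation}
implies (a). This gives (e)$\Rightarrow$(a). It also gives \eqref{ineq}, since strict inequality in \eqref{hyp} would imply (a) and hence equality.

Assume \eqref{hyp}. Then $\rho_s(t)$ is tight, so $m_1$ and $m_2$ are bounded. As $F$ is non-degenerate, the boundedness of $m_2$ forces $g(u)\to\infty$ as $u\downarrow0$. Choose $u_0<1/2$ with $g(2u_0)>2c$, and for $u\le2u_0$ put
\[
m=\frac{G_1(u)}{u\,(g(u)-c)},\qquad\hat m=\frac{G_2(u)}{u\,(g(u)-c)^2}.
\]
These functions are bounded, and they differ from $m_1$ and $m_2$ by $o(1)$ as $u\downarrow0$. We have $m>0$ if $c=0$. If $c=\mu$, then $G_1(u)=-\int_0^u(g-\mu)$ shows that $m\le-1$. From now on all functions of $u$ are regarded as functions of $x=\log u\le x_0=\log u_0$, and primes on them denote derivatives in $x$. Almost everywhere,
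\begin{equation}\label{ode}
(\log|G_1|)'=-1/m,\qquad(\log G_2)'=-1/\hat m .
\end{equation}

Let $\varphi(z)=z/(z+2)$. Then $\varphi(M)=\alpha/(2-\alpha)$ and $2\theta_{s,\alpha}=2(s+2)M+\varphi'(M)$. Note that $M>0$ if $c=0$, and $M<-2$ if $c=\mu$. The quantity to be controlled is
\[
A_1=\hat m-\varphi(M)-\varphi'(M)(m-M)+(s+2)(m-M)^2 .
\]
It need not be non-negative. The idea is to show that it is non-negative up to an exact derivative.\smallskip

\emph{Step 1: an auxiliary function.} Define $z=z(x)$ by
\[
z(z+2)=\frac{m^2}{\hat m}=\frac{G_1^2}{u\,G_2},
\]
taking the root $z>0$ if $c=0$ and the root $z<-2$ if $c=\mu$. The last expression shows that $z$ is locally Lipschitz, even if $g$ has jumps. By \eqref{ode} and $|m|\le C$, and then by the Cauchy--Schwarz inequality,
\[
(1-2^{-1/C})\,|G_1(u)|\le|G_1(2u)-G_1(u)|\le(uG_2(u))^{1/2}.
\]
Hence $z$ is bounded. If $c=\mu$, then also $z(z+2)\ge1/\hat m\ge1/C$, so $z$ stays in a compact subset of $(-\infty,-2)$.

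By \eqref{ode},
\[
\ell:=-\big(\log(z(z+2))\big)'=1+\frac2m-\frac{z(z+2)}{m^2}=\frac{(m-z)(m+z+2)}{m^2}.
\]
In both cases $(z+1)m>0$ and $z(z+2)>0$. Therefore
\begin{equation}\label{ell}
\frac{2(z+1)(m-z)}{z^2}-\ell=\frac{(m-z)^2\big(2(z+1)m+z(z+2)\big)}{z^2m^2}\ge0 .
\end{equation}
We will also use the identity
\begin{equation}\label{exp}
\hat m=\frac{m^2}{z(z+2)}=\varphi(z)+\frac{2(m-z)}{z+2}+\frac{(m-z)^2}{z(z+2)} .
\end{equation}

\emph{Step 2: a differential inequality.} We show that, almost everywhere,
\begin{equation}\label{cal}
A_1\ge(m-M)^2+\frac{(m-z)^2}{z(z+2)}+f(z)\,\ell
\end{equation}
for a suitable function $f>0$.

If $c=0$, take $f=\varphi^2$. Then $2/(z+2)=\varphi'(z)+2(z+1)f(z)/z^2$. By \eqref{exp}, \eqref{ell} and the concavity of $\varphi$ on $(0,\infty)$,
\[
\hat m-\frac{(m-z)^2}{z(z+2)}\ge\varphi(z)+\varphi'(z)(m-z)+f(z)\ell\ge\varphi(m)+f(z)\ell .
\]
As $\varphi''\ge-1/2$ on $(0,\infty)$, we have $\varphi(m)-\varphi(M)-\varphi'(M)(m-M)\ge-(m-M)^2/4$. This gives \eqref{cal}.

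If $c=\mu$, take
\[
f(z)=\frac{z^2}{2(z+1)}\Big(\frac2{z+2}-\varphi'(M)\Big),
\]
which is positive for $z<-2$. By \eqref{exp},
\begin{multline*}
\hat m-\varphi(M)-\varphi'(M)(m-M)=\big[\varphi(z)-\varphi(M)-\varphi'(M)(z-M)\big]\\
+\frac{(m-z)^2}{z(z+2)}+f(z)\,\frac{2(z+1)(m-z)}{z^2}.
\end{multline*}
The square bracket is non-negative, because $\varphi$ is convex on $(-\infty,-2)$. Now \eqref{cal} follows from \eqref{ell}.

The last term in \eqref{cal} is the derivative of $H(z(x))$, where
\[
H(z)=-\int_M^z\frac{2(y+1)f(y)}{y(y+2)}\,dy .
\]
The integrand is bounded on $(0,\infty)$ if $c=0$, and on compact subsets of $(-\infty,-2)$ if $c=\mu$. Put $\mathcal E=(m-M)^2+(z-M)^2$ and $A_2=m^2-M^2$. Since $m$ and $z$ are bounded, there is a $\delta>0$ such that
\begin{equation}\label{cal2}
A_1\ge\delta\,\mathcal E+(H(z))',\qquad|H(z)|+|A_2|\le C\sqrt{\mathcal E}.
\end{equation}

\emph{Step 3: averaging over time.} Let $\kappa_j(x)=E\exp(j(x+\log\Theta)-\Theta e^x)/(j-1)!$ be the density of $\log(\Gamma_j/\Theta)$. It satisfies $\kappa_j'=j\kappa_j-j\kappa_{j+1}$. Write $\kappa=\kappa_{s+2}$. By \eqref{mv}, the first two moments of $\rho_{s,\alpha}$ are $(s+1)M$ and $(s+1)\varphi(M)+(s+1)(s+2)M^2$. So \eqref{mom1} and \eqref{mom2} give, for $t=e^{-\xi}\to\infty$,
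\[
\frac{E\{(\rho_s(t)-\theta_{s,\alpha})^2\}-d_{s,\alpha}}{s+1}=\Delta(\xi)+o(1),
\]
where
\[
\Delta(\xi)=\int_{-\infty}^{x_0}\big[A_1(x)\kappa(x-\xi)-A_2(x)\kappa'(x-\xi)\big]dx .
\]
The function $\Delta$ is bounded, and $\limsup_{\xi\to-\infty}\Delta(\xi)\le0$ by \eqref{hyp}.

For $0<\varepsilon\le1$, let $K$ be the convolution of $\kappa$ with $e^{-\varepsilon|x|}$, and let $K_\eta(x)=K(x-\eta)$. Then $|K'|\le\varepsilon K$ and $\int K=2/\varepsilon$, and on $[-1,1]$ the function $K$ has a positive lower bound that does not depend on $\varepsilon$. Integrating $\Delta(\xi)$ against $e^{-\varepsilon|\xi-\eta|}$ gives
\[
\limsup_{\eta\to-\infty}\int_{-\infty}^{x_0}\big[A_1K_\eta-A_2K_\eta'\big]dx\le0 .
\]
Insert \eqref{cal2} and integrate $(H(z))'K_\eta$ by parts. The boundary term at $-\infty$ is zero, and the one at $x_0$ tends to zero as $\eta\to-\infty$. With constants independent of $\varepsilon$, we obtain
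\[
\delta\int_{-\infty}^{x_0}\mathcal EK_\eta\,dx\le C\varepsilon\int_{-\infty}^{x_0}\sqrt{\mathcal E}\,K_\eta\,dx+o(1)
\le\frac\delta2\int_{-\infty}^{x_0}\mathcal EK_\eta\,dx+\frac{C^2\varepsilon^2}{2\delta}\cdot\frac2\varepsilon+o(1).
\]
Hence $\limsup_{\eta\to-\infty}\int_{\eta-1}^{\eta+1}\mathcal E\,dx\le C\varepsilon$. As $\varepsilon$ is arbitrary, this limit is zero. In particular,
\begin{equation}\label{avg}
\frac1h\int_\eta^{\eta+h}|m_1(e^x)|\,dx\to|M|\qquad(\eta\to-\infty),\quad\text{for every }h\in(0,1).
\end{equation}

\emph{Step 4: from averages to regular variation.} By \eqref{mono},
\[
\frac{e^{-h}}h\int_{\eta-h}^{\eta}(1+|m_1(e^x)|)\,dx\le1+|m_1(e^\eta)|\le\frac{e^{h}}h\int_{\eta}^{\eta+h}(1+|m_1(e^x)|)\,dx .
\]
Let $\eta\to-\infty$ and then $h\downarrow0$. By \eqref{avg} we get $|m_1(u)|\to|M|$. Since $m$ has the sign of $M$, it follows that $m\to M$. By \eqref{ode}, $|G_1|$ is regularly varying at $0$ with index $-1/M$. So $g-c=G_1/(um)$ is regularly varying at $0$ with index $-1/M-1=-\gamma$. Thus $U\in\RV_\gamma$, which is (a). \hfill$\Box$\medskip

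\noindent\textbf{Proof of Proposition \ref{wiener}:}
Suppose that $E\{\Theta^{i\tau}\}$ has no real zeros and that $E\{\rho_s(t)\}\to(s+1)M$. The non-negative ratio is then tight. By Proposition \ref{P2}, $m_1$ is bounded and $\int m_1(e^x)\kappa(x-\xi)\,dx\to M$ as $\xi\to-\infty$. The Fourier transform of $\kappa$ is $\Gamma(s+2+i\tau)E\{\Theta^{-i\tau}\}/(s+1)!$, which does not vanish. By Wiener's Tauberian theorem, the same limit relation then holds with any probability density in place of $\kappa$. This gives \eqref{avg}, and Step 4 of the preceding proof shows that $\Fb\in\RV_{-\alpha}$.

Now suppose that $E\{\Theta^{i\tau}\}=0$ for some real $\tau$, necessarily non-zero. Choose $0<\varepsilon<\min(M,1/|\tau|)$, and for $0<u<1$ put
\[
m(u)=M+\varepsilon\cos(\tau\log u),\qquad G(u)=\exp\int_u^1\frac{dv}{v\,m(v)},\qquad g(u)=\frac{G(u)}{u\,m(u)} .
\]
The derivative of $\log g$ with respect to $\log u$ is $-(1+m-\varepsilon\tau\sin(\tau\log u))/m<0$. So $g$ is the tail quantile function of a claim distribution $F$. We have $\int_u^1g=G(u)-1$, and thus $m_1=m\,(1-1/G)=m+o(1)$ as $u\downarrow0$. Also $0\le m_2\le m_1$, so both functions are bounded and \eqref{mom1} applies. Since $E\cos(\tau\log(\Gamma_{s+2}/(t\Theta)))=0$ for every $t$, we get $E\{\rho_s(t)\}\to(s+1)M$. But $m_1$ does not converge, so $\Fb\notin\RV_{-\alpha}$ by \eqref{kar}. \hfill$\Box$

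\section{Conclusion}\label{sec6}

For a fixed number of removed claims, the model of \cite{ART14} is, up to a deterministic change of time scale, the only one in which the joint limits described in Proposition \ref{main}(i) can occur. Under \eqref{N}, the existence of such a limit forces both a regularly varying tail and the convergence of the rescaled number of claims. For near mixed Poisson counts in the stable case, regular variation with a given index is moreover the unique minimizer in \eqref{ineq}. It can therefore be recognized from the limiting mean and variance of a scale-free ratio, without any knowledge of the mixing distribution. We have not addressed converse results when $s$ grows with $t$, or for centered sums whose limit is almost surely negative.

\begin{thebibliography}{99}

\bibitem{ART14} H. Albrecher, C.Y. Robert and J.L. Teugels. Joint asymptotic distributions of smallest and largest insurance claims. arXiv:1402.6128, 2014.

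\bibitem{AB60} D.Z. Arov and A.A. Bobrov. The extreme terms of a sample and their role in the sum of independent variables. \emph{Theory Probab. Appl.} 5 (1960), 377--396.

\bibitem{BGT87} N.H. Bingham, C.M. Goldie and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BT81} N.H. Bingham and J.L. Teugels. Conditions implying domains of attraction. In \emph{Proc. Sixth Conference on Probability Theory (Bra\c{s}ov, 1979)}, 23--34. Ed. Acad. R.S. Rom\^ania, Bucharest, 1981.

\bibitem{Br65} L. Breiman. On some limit theorems similar to the arc-sin law. \emph{Teor. Veroyatnost. i Primenen.} 10 (1965), 351--360.

\bibitem{CT79} T.L. Chow and J.L. Teugels. The sum and the maximum of i.i.d.\ random variables. In \emph{Proc. Second Prague Symposium on Asymptotic Statistics}, 81--92. North-Holland, 1979.

\bibitem{Da52} D.A. Darling. The influence of the maximum term in the addition of independent random variables. \emph{Trans. Amer. Math. Soc.} 73 (1952), 95--107.

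\bibitem{JMRS09} M. Jacobsen, T. Mikosch, J. Rosi\'nski and G. Samorodnitsky. Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann. Appl. Probab.} 19 (2009), 210--242.

\bibitem{Ke93} H. Kesten. Convergence in distribution of lightly trimmed and untrimmed sums are equivalent. \emph{Math. Proc. Cambridge Philos. Soc.} 113 (1993), 615--638.

\bibitem{KM14} P. Kevei and D.M. Mason. The limit distribution of ratios of jumps and sums of jumps of subordinators. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 11 (2014), 631--642.

\bibitem{Kl80} M.J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. \emph{Ann. Probab.} 8 (1980), 350--367.

\bibitem{Ko94} V.Yu. Korolev. Convergence of random sequences with the independent random indices. I. \emph{Theory Probab. Appl.} 39 (1994), 282--297.

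\bibitem{KZ14} V.Yu. Korolev and A.I. Zeifman. On convergence of the distributions of random sequences with independent random indexes to variance-mean mixtures. arXiv:1410.1022, 2014.

\bibitem{LT07} S.A. Ladoucette and J.L. Teugels. Asymptotics for ratios with applications to reinsurance. \emph{Methodol. Comput. Appl. Probab.} 9 (2007), 225--242.

\bibitem{LWZ81} R. LePage, M. Woodroofe and J. Zinn. Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9 (1981), 624--632.

\bibitem{Te81} J.L. Teugels. Limit theorems on order statistics. \emph{Ann. Probab.} 9 (1981), 868--880.

\end{thebibliography}
\end{document}
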